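\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\title{The price of distribution obliviousness in risk-aware\\ best arm identification is additive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution oblivious bandit algorithm is told nothing about the moments, tails or gaps of its arms. Kagrecha, Nair and Jagannathan gave such algorithms for finding, with $T$ pulls, the best of $K$ heavy-tailed arms under a mean--CVaR objective. Their error probability is $O(\exp(-\gamma T^{1-q}))$, where $\gamma$ deteriorates polynomially in $K$. We show that this loss can be avoided, and we quantify the loss that cannot.

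Let $h$ be the number of samples that a moment bound prescribes for separating the two best arms. Let $H\le 3Kh$ be the corresponding gap-dependent complexity of the whole instance. Our algorithm has one parameter $N$, for example $N=T^q$. On every instance with $h\le N$, its error exponent is at least of order
\[
\frac{T}{H+N/\log(eN/h)} .
\]
Obliviousness thus costs an additive term that does not depend on $K$. We prove that this term is optimal, and that successive rejects pays $K$ times as much with any estimator. For power-law tails of index $a$, we also find the exact optimal exponent, $(a-1+o(1))(T/N)\log N$, and attain it without knowing $a$.
\end{abstract}

\section{Introduction}

In fixed budget best arm identification, a learner divides $T$ pulls among $K$ arms and then names the arm it believes to be best. If the losses are heavy-tailed, the standard algorithms need a bound on a moment. Such a bound describes rare events, so it is seldom available.

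Kagrecha, Nair and Jagannathan \cite{KNJ19} proposed \emph{distribution oblivious} algorithms, which need no such input. They rank arms by a weighted sum of the mean and the Conditional Value at Risk (CVaR), and run successive rejects with slowly growing truncation levels. Their main result bounds the error probability by $O(\exp(-\gamma T^{1-q}))$ once $T$ passes an instance-dependent threshold. Here $q\in(0,1)$ is a parameter, and for equal gaps $\gamma$ scales as $(K\log K)^{-(1-q)}$. They observe that in their bounds a faster decay comes with a later threshold, and they ask for tighter bounds and for fundamental limits. The journal version \cite{KNJ22} proves that exponential decay is impossible. That result does not say which subexponential rates are possible for a given threshold.

We address this question by fixing a number $N$ and requiring the algorithm to succeed whenever $N$ samples are enough to separate the best arm from any other. The requirement with $N=T^q$ is a budget threshold of the kind found in \cite{KNJ19}. Our contributions are as follows.
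\begin{itemize}
\item We give an oblivious algorithm whose complexity is the \emph{sum} of a non-oblivious complexity and a term that is free of $K$ (Theorem~\ref{thm:main}). The bound is non-asymptotic and needs no continuity assumption on the arms.
\item We show that every algorithm pays this additional term (Theorem~\ref{thm:lower}). Every algorithm in the generalized successive rejects class of \cite{KNJ19} pays it $K$ times over, whatever estimator it uses (Theorem~\ref{thm:sr}). Better concentration inequalities alone therefore cannot give our bound.
\item On power-law instances we determine the optimal exponent, including its constant (Theorem~\ref{thm:exact}). For $N=T^q$ it is $(q(a-1)+o(1))\,T^{1-q}\log T$.
\end{itemize}

Related work and notation complete this introduction. Section~\ref{sec:conc} contains the concentration bounds. Section~\ref{sec:alg} presents the main algorithm, its guarantee and the lower bounds. Section~\ref{sec:power} treats power-law tails, and Section~\ref{sec:end} concludes. All proofs are in the appendices.

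\medskip\noindent\textbf{Related Literature}

Successive rejects is due to \cite{ABM10} and sequential halving to \cite{KKS13}. Lower bounds for bounded arms are proved in \cite{ABM10,CL16}. Our algorithm has the phase structure of sequential halving. Unequal phase budgets were used in \cite{SNT17} to remove logarithmic factors. The analysis of halving in \cite{ZSSJ23} uses, as we do, the fact that many independent arms are very unlikely to deviate together.

Heavy-tailed bandits with a known moment bound are studied in \cite{BCL13,Yu18}, and with a CVaR objective in \cite{PJK20,AKJ21}. The closest work to ours is \cite{KNJ19,KNJ22}. The second of these adds a median-of-bins estimator for the CVaR, modelled on the median of means \cite{NY83}, and again obtains $O(\exp(-\gamma T^{1-q}))$. We use the same kind of estimator. The new ingredient is an elimination rule that consults many bin sizes at once.

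Our lower bounds combine the change of measure of \cite{KCG16}, two-point laws as in \cite{BCL13}, and the reweighting of a far tail as in \cite{GJ15,KNJ22}. Trade-offs caused by unknown tails are also known for regret minimization \cite{ANKJ21,GM26} and for estimating a single mean \cite{DLLO16,VZ25}. Those results do not concern the probability of incorrect identification.

\medskip\noindent\textbf{Preliminaries}

Fix $\alpha\in(0,1)$ and let $\beta=1-\alpha$. For an integrable loss $X$, let $v_u(X)=\inf\{x:\Prob(X\le x)\ge u\}$. The CVaR has the standard representations \cite{RU02,AT02}
\[
c_\alpha(X)=\min_{t\in\mathbb R}\Big\{t+\frac1\beta\E(X-t)^+\Big\}=\frac1\beta\int_\alpha^1 v_u(X)\,du .
\]
Given weights $\xi_1,\xi_2\ge0$, not both zero, the objective is
\begin{equation}\label{eq:rho}
\rho(X)=\xi_1\E X+\xi_2c_\alpha(X)=\min_t\E g_t(X),\qquad
g_t(x)=\xi_1x+\xi_2t+\frac{\xi_2}{\beta}(x-t)^+ .
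\end{equation}
Put $w=\xi_1+\xi_2/\beta$. Each $g_t$ is convex with slopes in $[0,w]$. Hence $\rho$ is monotone and
\begin{equation}\label{eq:lip}
|\rho(X)-\rho(Y)|\le w\,\E|X-Y| .
\end{equation}

Our only standing assumption is that the arms have finite $p$th moments for some $p\in(1,2]$, which the algorithms do not know. Write $p'=p/(p-1)$ and
\[
L(x)=1+(p-1)\log x,\qquad x\ge1 .
\]
The function $L$ is increasing, $L(x)/x$ is nonincreasing, and $L(xy)\le L(x)L(y)$.

\section{Mean--CVaR Concentration}\label{sec:conc}

Let $\hat\rho_n$ be the value of $\rho$ at the empirical distribution of $n$ independent copies of $X$. We first bound its error in $L^p$, by a standard symmetrization argument.

\begin{theorem}\label{thm:moment}
If $\sigma\ge w\min_m\|X-m\|_p$, then $\E|\hat\rho_n-\rho(X)|^p\le(4\sigma)^p\,n^{1-p}$ for every $n\ge1$.
\end{theorem}

For a real number $\ell\in(0,n]$, split $n$ samples into $\lfloor n/\lceil\ell\rceil\rfloor$ bins of size $\lceil\ell\rceil$ and discard the remainder. Compute the empirical objective in each bin, and let $M_\ell$ be a median of these values.

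\begin{theorem}\label{thm:mob}
Let $\sigma$ be as above, $d>0$, and $h\ge\max\{1,(44\sigma/d)^{p'}\}$. For $h\le\ell\le n$,
\[
\Prob\big(|M_\ell-\rho(X)|\ge d\big)\le\exp\Big(-\frac{n}{8\ell}\,L(\ell/h)\Big).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:conc}. The bound is strongest at $\ell=h$, a value that an oblivious algorithm does not know. Larger bins weaken the exponent, and smaller bins carry no guarantee.

\section{Distribution oblivious identification at an additive price}\label{sec:alg}

There are $K\ge2$ arms. A pull of arm $i$ returns an independent copy of the loss $X(i)$. Let $\rho_i=\rho(X(i))$. In this section the minimizer of $\rho_i$ is unique, and $0<\Delta[2]\le\dots\le\Delta[K]$ are the ordered gaps. We write $p_e$ for the probability of returning a suboptimal arm after at most $T$ pulls. Define
\begin{equation}\label{eq:h}
\sigma=w\max_i\min_m\|X(i)-m\|_p,\qquad
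h_i=\max\Big\{1,\Big(\frac{176\,\sigma}{\Delta[i]}\Big)^{p'}\Big\}\quad(2\le i\le K).
\end{equation}
Under the condition $\E|X(i)|^p<B$ of \cite{KNJ19}, we have $\sigma\le wB^{1/p}$. By Theorem~\ref{thm:moment}, $h_i$ samples resolve the gap $\Delta[i]$ with constant probability. The complexity of the instance is
\begin{equation}\label{eq:H}
H=\max_{2\le i\le K}\ i\,h_i\,\min\big\{\log_2(2K),\ \log_2^2(2i),\ \log_2^2(2K/i)\big\}.
\end{equation}
It is at most $\log_2(2K)\max_i ih_i$, the analogue of the usual successive rejects complexity. It is also at most $3Kh_2$, because $y\log_2^2(2/y)\le3$ on $(0,1]$.

\subsection{Algorithm}

Algorithm~\ref{alg:mrh} enters phase $s$ with at most $2^s$ arms and ranks them at $2s$ bin sizes, which we call \emph{levels}. Levels $0$ and $s$ are the \emph{anchors}, and each retains a large group of leaders. Every level then rescues a few of the arms that the anchors left out. Arms are ranked by increasing estimate. Ties, and rankings based on no samples, are settled by index.

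\begin{algorithm}[ht]
\caption{Multi-resolution halving}\label{alg:mrh}
\begin{algorithmic}
\Procedure{MRH}{$T,K,N$}
\State $A\gets\{1,\dots,K\}$, \ $S\gets\lceil\log_2K\rceil$, \ $\kappa\gets7/4$
\For{$s=S,S-1,\dots,6$} \Comment{no phases if $K\le32$}
\State $\omega_s\gets\frac16\big(\frac1S+\frac1{s^2}+\frac1{(S+1-s)^2}\big)$, \ $n_s\gets\lfloor\omega_sT/2^s\rfloor$, \ $u_s\gets\lfloor2^{s-3}/s\rfloor$
\State Draw $n_s$ fresh samples from each arm of $A$.
\State For $0\le j<2s$, rank $A$ by $M_{\ell_j}$, where $\ell_j=\kappa^{-j}\min\{N,n_s/(16s)\}$.
\State $A'\gets$ the union over $j\in\{0,s\}$ of the first $2^{s-3}$ arms of $A$ in ranking $j$
\State $A''\gets$ the union over $0\le j<2s$ of the first $u_s$ arms of $A\setminus A'$ in ranking $j$
\State $A\gets A'\cup A''$
\EndFor
\State Draw $n=\lfloor T/64\rfloor$ fresh samples from each arm of $A$.
\State Return the arm of $A$ with the smallest $M_{\min\{N,n\}}$.
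\EndProcedure
\end{algorithmic}
\end{algorithm}

A list shorter than its quota is kept whole. Phase $s$ retains at most $2\cdot2^{s-3}+2su_s\le2^{s-1}$ arms, so at most $32$ arms reach the last step. Since $\sum_s\omega_s\le\frac16(1+\frac15+\frac{\pi^2}6)<\frac12$, the budget is respected. The algorithm is unaffected by a common shift or positive rescaling of the losses.

The rule works for the following reason. An anchor with oversized bins may misjudge the optimal arm, but it very rarely misjudges \emph{many} arms. It therefore retains almost all of the nearly optimal arms. If the optimal arm is left out, it has few close competitors in $A\setminus A'$, and the level with the right bin size rescues it. The algorithm never has to find out which level that is.

\subsection{Performance evaluation}

Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. For all $T$, $K$, $N$ and $p\in(1,2]$, and every instance with $h_2\le N$, Algorithm~\ref{alg:mrh} satisfies
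\[
p_e\le9K\exp\left(-\frac{c\,T}{H+N/L(N/h_2)}\right).
\]
\end{theorem}

We draw three consequences for the oblivious choice $N=T^q$, under which the theorem applies for $T\ge h_2^{1/q}$.

First, on every fixed instance,
\[
p_e\le\exp\big(-(c\,q(p-1)-o(1))\,T^{1-q}\log T\big).
\]
This improves the order $T^{1-q}$ of \cite{KNJ19,KNJ22}. Moreover, the leading constant depends on none of $K$, $\alpha$, the gaps or the moment bound.

Second, the bound is at most $9K\exp(-cT/(2H))$ throughout the range $h_2^{1/q}\le T\le H^{1/q}$. This is the guarantee that a non-oblivious learner gets by setting $N=h_2$. For equal gaps, the endpoints of this range differ by a factor of at least $K^{1/q}$.

Third, the gain is easy to state at a finite budget. Consider the mean objective with all gaps equal to $\Delta$. Put $h=(B/\Delta^p)^{1/(p-1)}$ and ignore factors depending only on $p$. Theorem~4 of \cite{KNJ19} has exponent at most $\Delta\,(T/(K\log K))^{1-q}$ and threshold at least $K\log K\,(B/\Delta)^{1/(q(p-1))}$. That threshold changes with the unit of loss, so we compare the two results at the same multiple of their own thresholds $T_0$. With $r=(T/T_0)^q$, the exponents are
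\[
\text{at most }\ \frac{T}{h\cdot Kr\log K}\ \text{ in \cite{KNJ19}},\qquad
\text{at least }\ \frac{T}{h\,\big(K+r/L(r)\big)}\ \text{ here}.
\]
The product of $K$ and $r$ has become a sum.

\subsection{Lower bounds and the non-oblivious setting}

Fix $p$ and let $C_p=704^{p'}$. For a profile $\bar h_2\ge\dots\ge\bar h_K\ge C_p/\beta$, let $\mathcal M(\bar h)$ be the set of instances with $h_i\le\bar h_i$ for all $i$. Let $H_1=\sum_{i=2}^K\bar h_i$.

\begin{theorem}\label{thm:lower}
Consider any algorithm with budget $T$. It may know $p$ and $\bar h$.
\begin{enumerate}
\item[(a)] Some instance in $\mathcal M(\bar h)$ has $p_e\ge\frac14\exp(-2C_pT/H_1)$.
\item[(b)] Let $N\ge\bar h_2$. Suppose that $p_e\le\frac12$ on every instance with $h_2\le N$ and $h_i=1$ for all $i\ge3$. Then some instance in $\mathcal M(\bar h)$ has
\[
p_e\ge\frac14\exp\left(-\frac{4C_p\,T}{H_1+N/L(N/\bar h_2)}\right).
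\]
\end{enumerate}
\end{theorem}

Part (a) is the non-oblivious limit. The hypothesis of (b) involves only instances with one close competitor. For these $H\le8N+3K$, so Algorithm~\ref{alg:mrh} satisfies it once $T$ exceeds an absolute multiple of $(N+K)\log K$.

The additive term in Theorem~\ref{thm:main} is therefore optimal up to a factor depending only on $p$. As for the other term, $H\le2\log_2(2K)H_1$ on $\mathcal M(\bar h)$. For every power profile $\bar h_i\propto i^{-b}$ with $b\ge0$, we even have $H=O_b(H_1)$. To see this, use the third, first or second entry of the minimum in \eqref{eq:H} according as $b<1$, $b=1$ or $b>1$. For these profiles, which include equal gaps, the exponents in Theorems~\ref{thm:main} and~\ref{thm:lower} match up to constants uniformly in $T$, $K$, $N$ and $\bar h_2$.

We next show that the earlier algorithms cannot attain this bound. The generalized successive rejects class of \cite{KNJ19} fixes integers $n_1\le\dots\le n_{K-1}$ with $\sum_{k\le K-2}n_k+2n_{K-1}\le T$. In phase $k$ it scores each surviving arm from that arm's first $n_k$ samples and rejects the arm with the highest score. Uniform exploration is a special case. We allow any scoring function in each phase, common to all arms, and resolve ties by rejecting the largest index.

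\begin{theorem}\label{thm:sr}
Let $N\ge h\ge C_p/\beta$. Suppose that a generalized successive rejects algorithm has $p_e\le\frac12$ on every instance with $h_2\le N$. Then there is an instance with equal gaps and $h_2\le h$ on which
\[
p_e\ge\frac1{16}\exp\left(-\frac{8C_p\,T}{K\cdot N/L(N/h)}\right).
\]
\end{theorem}

When $N/L(N/h)\ge Kh$, this exponent is smaller than that of Theorem~\ref{thm:main} by a factor of order $K$. Both lower bounds are proved in Appendix~\ref{app:lower}.

\section{The Exact Exponent for Power-Law Tails}\label{sec:power}

We now turn from worst cases to individual instances. In this section $K$ is fixed, $\xi_1>0$, and $N=N_T$ satisfies $N\to\infty$ and $N/T\to0$.

An exact constant requires an exact meaning for $N$. The objective responds to very large losses at rate $w$ and to very negative losses at rate $\xi_1$. We therefore measure the spread of arm $i$ by
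\[
\sigma_i=\min_m\big\|w(X(i)-m)^++\xi_1(m-X(i))^+\big\|_p .
\]
For the mean objective this is $\min_m\|X(i)-m\|_p$. Call arm $i$ \emph{dominated} if
\[
\rho_i-\rho_j>(\sigma_i+\sigma_j)N^{-1/p'}\quad\text{for some }j .
\]
An algorithm has \emph{reach} $N$ if, for each $p\in(1,2]$, its probability of returning a dominated arm tends to zero uniformly over all instances with finite $p$th moments. Ties between arms are allowed here. On a fixed instance every suboptimal arm is eventually dominated, so such an algorithm is consistent.

Write $X^{(\tau)}$ for the projection of $X$ onto $[-\tau,\tau]$. For large $T$, set
\[
\eta=\max\Big\{\sqrt{N/T},\ \frac1{\log N}\Big\},\quad
\theta=\frac1{\log(1/\eta)},\quad
\tau=\frac N{\log^3N},\quad
n_0=\Big\lfloor\frac{\eta T}K\Big\rfloor,\quad n=T-Kn_0 .
\]
Algorithm~\ref{alg:audit} chooses a default arm from clipped data. It then spends almost the whole budget on the one tail most likely to overturn that choice.

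\begin{algorithm}[ht]
\caption{Clip and audit}\label{alg:audit}
\begin{algorithmic}
\State Draw a pilot of $n_0$ samples from each arm.
\State $J\gets$ an arm minimizing the empirical objective of the pilot
\State $D\gets$ an arm minimizing the empirical objective of the pilot projected onto $[-\tau,\tau]$
\State Among the $K$ events $\{X(D)>\tau\}$ and $\{X(j)<-\tau\}$, $j\ne D$, select one that is most frequent in the pilot.
\State Draw $n$ fresh samples from the arm to which that event belongs.
\State Return $J$ if the event occurs at least $(1-\theta)n/N$ times in these samples, and $D$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Algorithm~\ref{alg:audit} has reach $N$. Consider an instance with unique optimal arm $1$ such that, for some $a\in(1,\infty)$,
\[
\Phi(x):=\max\Big\{\Prob(X(1)>x),\ \max_{i\ne1}\Prob(X(i)<-x)\Big\}=x^{-a+o(1)}\quad\text{as }x\to\infty .
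\]
On this instance, every algorithm with reach $N$ satisfies
\[
\limsup_{T\to\infty}\frac{-\log p_e}{(T/N)\log N}\le a-1 .
\]
For Algorithm~\ref{alg:audit}, the ratio converges to $a-1$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. For two arms with a regularly varying optimal arm, Theorem~2 of \cite{KNJ22} shows that consistency forces $-\log p_e=o(T)$. Theorem~\ref{thm:exact} identifies the best possible $o(T)$ term for each reach. The answer depends on the instance only through the index of the heaviest tail that can cause a mistake.

\section{Concluding Remarks}\label{sec:end}

Succeeding on all instances with $h_2\le N$ adds a term of order $N/L(N/h_2)$ to the complexity of best arm identification. A learner need pay this term only once, whereas successive rejects pays it for every arm.

Several questions remain. For general gap profiles, $H$ can exceed $H_1$ by a factor of order $\log K$; for bounded arms, such a factor is known to be unavoidable on some instances \cite{CL16}. We have not optimized the constants in Theorem~\ref{thm:main}, and we have not tested the algorithms numerically. Finally, Theorem~\ref{thm:exact} leaves open the exact constant for the pure CVaR objective, and for tails such as the Weibull that are lighter than every power.

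\appendix

\section{Concentration of the Estimators (Proof of Theorems~\ref{thm:moment} and~\ref{thm:mob})}\label{app:conc}

\subsection{Proof of Theorem~\ref{thm:moment}}

Let $m$ minimize $\|X-m\|_p$. Put $Y_i=X_i-m$ and $f_t(y)=g_t(m+y)-g_t(m)$. By \eqref{eq:rho},
\[
|\hat\rho_n-\rho(X)|\le\frac1n\sup_t\Big|\sum_{i=1}^n\big(f_t(Y_i)-\E f_t(Y_i)\big)\Big| .
\]
By continuity the supremum may be taken over rational $t$. Symmetrization with independent uniform signs $\varepsilon_i$ gives
\[
\E|\hat\rho_n-\rho(X)|^p\le(2/n)^p\,\E\sup_t\Big|\sum_i\varepsilon_if_t(Y_i)\Big|^p .
\]
Condition on the samples and relabel them so that $Y_1\ge\dots\ge Y_n$. The function $f_t$ is convex, vanishes at $0$, and has slopes in $[0,w]$. Hence $f_t(Y_i)=\lambda_iY_i$ with $w\ge\lambda_1\ge\dots\ge\lambda_n\ge0$, where $\lambda_i$ is the right derivative at $0$ if $Y_i=0$. Let $S_k=\sum_{i\le k}\varepsilon_iY_i$ and $\lambda_{n+1}=0$. Summation by parts gives, for every $t$,
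\[
\Big|\sum_i\varepsilon_if_t(Y_i)\Big|=\Big|\sum_k(\lambda_k-\lambda_{k+1})S_k\Big|\le w\max_k|S_k| .
\]
By Jensen's inequality, Doob's $L^2$ inequality and $p\le2$,
\[
\E_\varepsilon\max_k|S_k|^p\le\Big(4\sum_iY_i^2\Big)^{p/2}\le2^p\sum_i|Y_i|^p .
\]
Taking expectations proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:mob}}

There are $k\ge n/(2\lceil\ell\rceil)\ge n/(4\ell)$ bins. Let $\pi$ be the probability that one bin errs by at least $d$. Theorem~\ref{thm:moment} and Markov's inequality give
\[
4\pi\le4(4\sigma/d)^p\ell^{1-p}\le\tfrac4{11}(h/\ell)^{p-1}\le e^{-L(\ell/h)} .
\]
If the median errs by at least $d$, then so do at least $k/2$ bins. A union bound over subsets of bins bounds this probability by $2^k\pi^{k/2}=(4\pi)^{k/2}$. \qed

\section{Error Bound for Multi-Resolution Halving (Proof of Theorem~\ref{thm:main})}\label{app:main}

Denote the optimal arm by $*$, and let
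\[
R=\frac T{H+N/L(N/h_2)}\le\min\Big\{\frac TH,\ \frac TN\,L(N/h_2)\Big\}.
\]
Fix a phase $s\ge6$ and condition on the past, with $*\in A$. Set
\[
i_s=2^{s-4}+1,\qquad d=\Delta[i_s]/4,\qquad h=h_{i_s}.
\]
Note that $2\le i_s\le2^{s-1}<K$ and $h\le h_2\le N$. Since $2^{s-3}\ge s$, we also have
\begin{equation}\label{eq:u}
2^{s-4}/s\le u_s\le2^{s-4}.
\end{equation}
Call an arm $i\in A$ \emph{inaccurate at level $j$} if its estimate $M_{\ell_j}$ differs from $\rho_i$ by at least $d$. The proof rests on two lemmas, the first of which is deterministic.

\begin{lemma}\label{lem:select}
Suppose that fewer than $u_s$ arms are inaccurate at some anchor $j_0\in\{0,s\}$, and that no arm is inaccurate at some level $j$. Then $*\in A'\cup A''$.
\end{lemma}

\begin{lemma}\label{lem:phase}
For a sufficiently small absolute constant $c>0$, the conditional probability that phase $s$ eliminates $*$ is at most $2^{s+1}e^{-cR}$.
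\end{lemma}

\subsection{Proof of Lemma~\ref{lem:select}}

Call arm $i$ \emph{near} if $\rho_i<\rho_*+2d$, and \emph{far} if $\rho_i\ge\rho_*+4d$. At most $i_s-1=2^{s-4}$ arms are not far.

At level $j_0$, an accurate near arm has estimate below $\rho_*+3d$, and an accurate far arm has estimate above $\rho_*+3d$. So every arm ranked no later than an accurate near arm is either inaccurate or not far. There are at most $u_s+2^{s-4}\le2^{s-3}$ such arms. Hence $A'$ contains every near arm of $A$ that is accurate at level $j_0$, and $A\setminus A'$ contains fewer than $u_s$ near arms.

At level $j$ all arms are accurate. An arm $i$ ranked no later than $*$ therefore has $\rho_i-d<\rho_*+d$, so it is near. If $*\notin A'$, it follows that $*$ is among the first $u_s$ arms of $A\setminus A'$ in ranking $j$. \qed

\subsection{Proof of Lemma~\ref{lem:phase}}

Let $x=\omega_sT/2^s$, so that $n_s=\lfloor x\rfloor$. We have
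\[
2^s\le16i_s,\qquad S\le\log_2(2K),\qquad s\le4\log_2(2i_s),\qquad S+1-s\le\log_2(2K/i_s).
\]
Together with $1/\omega_s\le6\min\{S,s^2,(S+1-s)^2\}$, these give $2^sh/\omega_s\le1536H$. Thus
\begin{equation}\label{eq:x}
x/h\ge R/1536 .
\end{equation}

\noindent\textbf{Case 1: $\ell_0<h$.} Since $h\le N$, we must have $n_s<16sh$, and so $x<17sh$. By \eqref{eq:x}, $R<17\cdot1536\,s$. For small $c$ the claimed bound exceeds $1$, and there is nothing to prove.

\medskip\noindent\textbf{Case 2: $\ell_0\ge h$.} Now $n_s\ge1$, so $n_s\ge x/2$. Let $j\le2s-1$ be the largest level with $\ell_j\ge h$. Let $j_0\in\{0,s\}$ be the anchor with $j_0\le j<j_0+s$. Define
\[
\Lambda=\frac{n_s}{8\ell_j}\,L(\ell_j/h).
\]
Since $44\sigma/d=176\sigma/\Delta[i_s]$, Theorem~\ref{thm:mob} applies with these $d$ and $h$ at both levels $j$ and $j_0$.

\medskip\noindent\emph{Bounding the failure probability at level $j$.} Some arm is inaccurate at level $j$ with probability at most $2^se^{-\Lambda}$.

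\medskip\noindent\emph{Bounding the failure probability at the anchor.} Each arm is inaccurate at level $j_0$ with probability at most $\pi=\exp\big(-\frac{n_s}{8\ell_{j_0}}L(\ell_{j_0}/h)\big)$. By construction $n_s/(16\ell_{j_0})\ge s$ and $\ell_j\le\ell_{j_0}\le\kappa^s\ell_j$. Therefore
\[
2^s\pi\le\exp\Big(-\frac{n_s}{16\ell_{j_0}}L(\ell_{j_0}/h)\Big)\le\exp\Big(-\frac\Lambda{2\kappa^s}\Big).
\]
The arms are sampled independently. By \eqref{eq:u}, the probability that at least $u_s$ of them are inaccurate is at most
\[
\binom{2^s}{u_s}\pi^{u_s}\le(2^s\pi)^{u_s}\le\exp\Big(-\frac{(8/7)^s}{32s}\,\Lambda\Big)\le e^{-c_1\Lambda},
\]
where $c_1=\inf_{s\ge6}(8/7)^s/(32s)\in(0,1)$.

\medskip\noindent\emph{Bounding $\Lambda$.} If $j<2s-1$, then $\ell_j<\kappa h<2h$, and \eqref{eq:x} gives
\[
\Lambda\ge\frac{x}{32h}\ge\frac{R}{32\cdot1536}.
\]
If $j=2s-1$, we use $h\le\ell_j\le N\kappa^{-j}$, the monotonicity of $L(y)/y$, and the submultiplicativity of $L$. These give
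\[
\Lambda\ge\frac{n_s\kappa^j}{8N}\,L\Big(\frac{N}{\kappa^jh}\Big)
\ge\frac{n_s\kappa^j}{8N}\cdot\frac{L(N/h)}{L(\kappa^j)}
\ge\frac{\kappa^{2s-1}}{192\,s^3\,2^s}\cdot\frac TN\,L(N/h_2).
\]
The last step uses $L(\kappa^j)\le2s$, $n_s\ge T/(12s^22^s)$ and $h\le h_2$. Because $\kappa^2>2$, the first factor on the right is bounded below by a positive absolute constant.

In both subcases $\Lambda\ge c_2R$ for an absolute $c_2>0$. By Lemma~\ref{lem:select}, the optimal arm is eliminated with probability at most $(2^s+1)e^{-c_1c_2R}$. \qed

\subsection{Completing the proof}

Suppose that $*$ reaches the last step. We claim that this step errs with probability at most $Ke^{-cR}$.

If $n<h_2$, then $T<128h_2$. Since $H\ge h_2$, this gives $R<128$, and the claim is trivial for small $c$. Otherwise $\ell=\min\{N,n\}$ lies in $[h_2,n]$, and $n\ge T/128$. An error requires some estimate to deviate by at least $\Delta[2]/4$. By Theorem~\ref{thm:mob}, this has probability at most
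\[
K\exp\Big(-\frac n{8\ell}L(\ell/h_2)\Big)\le K\exp\Big(-\frac n{8N}L(N/h_2)\Big)\le Ke^{-R/1024}.
\]
Adding the bounds of Lemma~\ref{lem:phase} and using $\sum_{s\le S}2^{s+1}\le8K$ gives $p_e\le9Ke^{-cR}$. \qed

\section{Lower Bounds (Proof of Theorems~\ref{thm:lower} and~\ref{thm:sr})}\label{app:lower}

We use two standard facts; see \cite{KCG16}. For probability measures $P,Q$ and an event $E$, data processing gives
\begin{equation}\label{eq:cm}
P(E)\log\frac1{Q(E)}\le\KL(P,Q)+\log2 .
\end{equation}
If $P$ and $Q$ are the laws of a bandit experiment under instances $\nu$ and $\tilde\nu$, then $\KL(P,Q)=\sum_i\E_\nu[T_i]\,\KL(\nu_i,\tilde\nu_i)$, where $T_i$ counts the pulls of arm $i$.

All instances below consist of constants and two-point losses $y+x\,\mathrm{Ber}(\epsilon)$ with $x>0$ and $\epsilon\le\beta$. Such a loss $X$ satisfies
\[
\rho(X)=(\xi_1+\xi_2)y+w\epsilon x,\qquad w\|X-y\|_p=w\epsilon^{1/p}x .
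\]

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

For $i\ge2$, let $d_i=176\,\bar h_i^{-1/p'}$, $\epsilon_i=C_p/\bar h_i$ and $x_i=\epsilon_i^{-1/p}/w$. Then $w\epsilon_ix_i=4d_i$. In the instance $\nu$, arm $1$ is the constant $0$, and arm $i\ge2$ is $y_i+x_i\mathrm{Ber}(\epsilon_i)$, with $y_i$ chosen so that $\rho_i=d_i$. The instance $\nu^i$ is obtained by halving $\epsilon_i$, which lowers $\rho_i$ to $-d_i$.

All these instances have $\sigma\le1$. In $\nu^i$, arm $i$ is optimal, arm $1$ has gap $d_i$, and each other arm $j$ has gap $d_j+d_i$. So $\nu$ and every $\nu^i$ lie in $\mathcal M(\bar h)$.

If $p_e>\frac12$ on $\nu$, we are done. Otherwise choose $i\ge2$ with $\E_\nu[T_i]\le T\bar h_i/H_1$. The chi-square bound gives $\KL(\mathrm{Ber}(\epsilon),\mathrm{Ber}(\epsilon/2))\le\epsilon$. The divergence from the experiment under $\nu$ to that under $\nu^i$ is therefore at most $C_pT/H_1$. Apply \eqref{eq:cm} to the event that arm $1$ is returned. This yields $p_e\ge\frac14e^{-2C_pT/H_1}$ on $\nu^i$. \qed

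\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Write $h=\bar h_2$, and set
\[
d=176N^{-1/p'},\qquad\epsilon=C_p/N,\qquad x=\epsilon^{-1/p}/w,\qquad\delta=\tfrac\epsilon2(h/N)^{p-1}.
\]
Let $G$ and $F$ be the laws of $x\,\mathrm{Ber}(\epsilon)$ and $x\,\mathrm{Ber}(\delta)$. Then $\rho(G)=4d$, $\rho(F)\le2d$, and
\begin{equation}\label{eq:kl}
\KL(G,F)\le\epsilon\log(\epsilon/\delta)\le C_pL(N/h)/N .
\end{equation}
An instance made of constants and copies of $G$ has $\sigma\le1$, so it has $h_2\le N$ if its gaps are at least $d$. With $F$ in place of $G$, we have $\sigma\le(\delta/\epsilon)^{1/p}\le(h/N)^{1/p'}$, so gaps of at least $d$ give $h_2\le h$.

Let arm $2$ be a constant with objective $3d$, and let arm $1$ have law $G$ or $F$. Let the remaining arms be constants so large that $h_i=1$ for $i\ge3$ in both cases. Under $G$, arm $2$ is optimal, and by hypothesis it is returned with probability at least $\frac12$. Under $F$, arm $1$ is optimal and the instance lies in $\mathcal M(\bar h)$. By \eqref{eq:cm} and \eqref{eq:kl}, the error under $F$ is at least
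\[
\tfrac14\exp\big(-2C_pTL(N/h)/N\big).
\]
Combine this with part (a), using $\min\{1/y,1/z\}\le2/(y+z)$. \qed

\subsection{Proof of Theorem~\ref{thm:sr}}

Define $d$, $G$ and $F$ as above, and let $z$ be the constant with objective $3d$. Put $k_0=\lfloor K/2\rfloor$. The budget constraint gives $n_{k_0}\le T/(K+1-k_0)\le2T/K$.

Let $E$ be the set of sequences of length $n_{k_0}$ with the following property: for some $k\le k_0$, the phase $k$ score of the first $n_k$ entries is at least the phase $k$ score of $(z,\dots,z)$. Generate the samples of each arm in advance.

First let arm $1$ be the constant $z$, and let all other arms have law $G$. Then $h_2\le N$, so arm $1$ is returned with probability at least $\frac12$. When this happens, each of the first $k_0$ rejected arms has its sample sequence in $E$. Taking expectations gives $(K-1)\,G^{\otimes n_{k_0}}(E)\ge k_0/2$, and hence $G^{\otimes n_{k_0}}(E)\ge\frac14$.

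Now let arm $K$ have law $F$, and let all other arms be the constant $z$. Arm $K$ is optimal, the gaps are equal, and $h_2\le h$. If the samples of arm $K$ lie in $E$, that arm is rejected by phase $k_0$. By \eqref{eq:cm} and \eqref{eq:kl},
\[
p_e\ge F^{\otimes n_{k_0}}(E)\ge\tfrac1{16}\exp\big(-4n_{k_0}\KL(G,F)\big)\ge\tfrac1{16}\exp\Big(-\frac{8C_pTL(N/h)}{KN}\Big).
\]
This proves the theorem. \qed

\section{Power-Law Tails (Proof of Theorem~\ref{thm:exact})}\label{app:exact}

The parameters of Algorithm~\ref{alg:audit} satisfy
\begin{equation}\label{eq:par}
\eta\to0,\quad\theta\to0,\quad\theta\ge\frac1{\log\log N},\quad\frac N{n_0}=O(\eta),\quad n\sim T,\quad\frac{n_0}\tau=\Omega\Big(\frac TN\log^2N\Big).
\end{equation}
Moreover, every positive power of $\eta$ tends to zero faster than every power of $\theta$.

\subsection{Algorithm~\ref{alg:audit} has reach $N$}

Fix $p$. All estimates in this subsection are uniform over instances. Put $e_i=\sigma_iN^{-1/p'}$ and $\rho_i^\tau=\rho(X(i)^{(\tau)})$.

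\begin{lemma}\label{lem:bias}
The following hold for all large $T$. If $\Prob(X(i)>\tau)\le(1-\theta/4)/N$, then $\rho_i-\rho_i^\tau\le(1-\theta^2)e_i$. If $\Prob(X(i)<-\tau)\le(1-\theta/4)/N$, then $\rho_i^\tau-\rho_i\le(1-\theta^2)e_i$.
\end{lemma}

\begin{proof}
Write $X=X(i)$. Let $m$ attain the minimum defining $\sigma_i$, and let $\pi$ be the tail probability in question. For large $T$ we have $\pi\le\min\{\alpha,\frac12\}$.

In the first case, monotonicity, \eqref{eq:lip} and H\"older's inequality give
\[
\rho_i-\rho_i^\tau\le w\E(X-\tau)^+\le\sigma_i\pi^{1/p'}+w(m-\tau)^+\pi .
\]
Also $\xi_1(m-\tau)^+(1-\pi)\le\xi_1\E(m-X)^+\le\sigma_i$.

In the second case, $X$ and $\max\{X,-\tau\}$ have the same CVaR, because $\pi\le\alpha$. Hence
\[
\rho_i^\tau-\rho_i\le\xi_1\E(-\tau-X)^+\le\sigma_i\pi^{1/p'}+\xi_1(-\tau-m)^+\pi .
\]
Also $w(-\tau-m)^+(1-\pi)\le w\E(X-m)^+\le\sigma_i$.

In either case the difference is at most
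\[
\sigma_i\Big(\pi^{1/p'}+\frac{2w}{\xi_1}\pi\Big)\le e_i\Big(1-\frac\theta{4p'}+\frac{2w}{\xi_1}N^{-1/p}\Big).
\]
By \eqref{eq:par}, this is eventually at most $(1-\theta^2)e_i$.
\end{proof}

Projection is $1$-Lipschitz, and $\min_m\|X(i)-m\|_p\le\sigma_i/\xi_1$. So Theorem~\ref{thm:moment} applies to both $X(i)$ and $X(i)^{(\tau)}$ with $\sigma=w\sigma_i/\xi_1$. By Markov's inequality, outside an event of probability $O(\theta^{-2p}(N/n_0)^{p-1})=o(1)$, the two pilot estimates of every arm $i$ are within $\theta^2e_i$ of $\rho_i$ and $\rho_i^\tau$. (If $\sigma_i=0$, they are exact.) Then, for all $j$,
\[
\rho_J-\rho_j\le\theta^2(e_J+e_j),\qquad\rho_D^\tau-\rho_j^\tau\le\theta^2(e_D+e_j).
\]
The first inequality shows that $J$ is not dominated. By the second and Lemma~\ref{lem:bias}, $D$ can be dominated only if one of the $K$ candidate events has probability above $(1-\theta/4)/N$.

Consider an event of probability at most $1/N$. By Chebyshev's inequality, its frequency in $n_0$ or more trials errs by at least $\theta/(4N)$ with probability at most $16N/(\theta^2n_0)=o(1)$. Binomial laws are stochastically increasing in their parameter. Hence, with probability $1-o(1)$, the following holds for all $2K$ events $\{X(i)>\tau\}$ and $\{X(i)<-\tau\}$. Those of probability above $(1-\theta/4)/N$ have pilot frequency above $(1-\theta/2)/N$, and those of probability below $(1-3\theta/4)/N$ have pilot frequency below $(1-\theta/2)/N$.

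So if $D$ is dominated, the selected event has probability at least $(1-3\theta/4)/N$. The same Chebyshev bound, applied to the fresh samples, shows that $J$ is then returned with probability $1-o(1)$. This proves that the algorithm has reach $N$.

\subsection{Upper bound on the error probability}

Fix the instance and let $d=\Delta[2]/2$. Choose a constant $b$ with $\E(|X(i)|-b)^+\le d/(8w)$ for all $i$, and take $T$ so large that $\tau>b$. Consider one arm $X$. We compare its clipped pilot estimate with $\rho(X)$ in three steps.

First, $|\rho(X)-\rho(X^{(b)})|\le d/8$ by \eqref{eq:lip}.

Second, the pilot estimate of $\rho(X^{(b)})$ changes by at most $2wb/n_0$ when one sample changes. Its expected error tends to zero by Theorem~\ref{thm:moment}. By the bounded differences inequality, it is within $d/4$ of $\rho(X^{(b)})$ except with probability $e^{-\Omega(n_0)}$.

Third, $Z=|X^{(\tau)}-X^{(b)}|$ lies in $[0,\tau]$ and has mean at most $d/(8w)$. Since $\E e^{Z/\tau}\le e^{2\E Z/\tau}$, its pilot average exceeds $d/(2w)$ with probability at most $\exp(-n_0d/(4w\tau))$. Otherwise, by \eqref{eq:lip}, the pilot estimates clipped at $\tau$ and at $b$ differ by at most $d/2$.

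Outside these exceptional events, every clipped estimate is within $7d/8$ of its $\rho_i$, and so $D=1$. By \eqref{eq:par},
\[
\Prob(D\ne1)\le\exp\big(-\Omega((T/N)\log^2N)\big).
\]
When $D=1$, the selected event has probability at most $\Phi(\tau)=N^{-a+o(1)}$. An error requires it to occur at least $k=(1-\theta)n/N$ times in $n$ fresh trials. The Chernoff bound limits this probability to
\[
\Big(\frac{e\,n\,\Phi(\tau)}k\Big)^k=\exp\Big(-(a-1+o(1))\frac TN\log N\Big).
\]
Adding the two terms gives $\liminf\,(-\log p_e)/((T/N)\log N)\ge a-1$ for Algorithm~\ref{alg:audit}.

\subsection{Lower bound on the error probability}

Fix $\gamma>0$, and fix $p\in(1,2]$ for which the instance has finite moments. For each $T$, let $i$ be an arm attaining the maximum in $\Phi(N^{1+\gamma})$, and let $F$ be its law.

We have $\Phi(N^{1+2\gamma})=o(\Phi(N^{1+\gamma}))$, and $O(\log N)$ intervals of ratio $1+\gamma$ cover $(N^{1+\gamma},N^{1+2\gamma}]$. So there are $x\ge N^{1+\gamma}$ and an interval $I$ with
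\[
f:=F(I)=N^{-a(1+\gamma)+o(1)},
\]
where $I=(x,(1+\gamma)x]$ if $i=1$, and $I$ is the reflection of this interval about $0$ if $i\ne1$. Put $\epsilon=(1+2\gamma)^{p'}/N$, so that $\epsilon x\to\infty$. Form a new instance by replacing $F$ with
\[
G=(1-\epsilon)F+\epsilon F(\cdot\mid I).
\]
Let $v=w$ if $i=1$, and $v=\xi_1$ otherwise.

Suppose that $i=1$. The mean of $G$ is at least $\epsilon x-O(1)$. Its quantiles above level $1-\epsilon$ are at least $x$, and its negative part has bounded mean. So its CVaR is at least $\epsilon x/\beta-O(1)$.

Suppose that $i\ne1$. The mean of $G$ is at most $-\epsilon x+O(1)$, and its CVaR is at most $\E_G[X^+]/\beta=O(1)$.

In both cases, the objective of arm $1$ in the new instance exceeds that of another arm by at least $(1-o(1))\,v\epsilon x$. Taking $m=0$ shows that the new spread of arm $i$ satisfies
\[
\sigma_iN^{-1/p'}\le(1+o(1))\,v(1+\gamma)x\,\epsilon^{1/p}N^{-1/p'}=(1+o(1))\,\frac{1+\gamma}{1+2\gamma}\,v\epsilon x .
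\]
The other spreads are unchanged. Hence arm $1$ is dominated for large $T$. On the new instance, an algorithm with reach $N$ therefore returns an arm other than $1$ with probability $1-o(1)$.

The density $dG/dF$ is below $1$ outside $I$ and at most $1+\epsilon/f$ on $I$. Since $f=o(\epsilon)$,
\[
\KL(G,F)\le(\epsilon+f)\log(1+\epsilon/f)=(1+o(1))\,\epsilon\,\big(a(1+\gamma)-1\big)\log N .
\]
Apply \eqref{eq:cm} to the event that arm $1$ is not returned. On the original instance, this gives
\[
\limsup_{T\to\infty}\frac{-\log p_e}{(T/N)\log N}\le(1+2\gamma)^{p'}\big(a(1+\gamma)-1\big).
\]
Letting $\gamma\downarrow0$ completes the proof. \qed

\end{document}
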